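\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sign}{sign}

\title{Convergence and Nonconvergence of Nonlinear\\ Model Predictive Control under Modeling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit of Model Predictive Control (MPC) for a long prediction horizon $T$ and a short control horizon $\tau$ is studied when the plant differs from the model by a Lipschitz modeling error and a bounded disturbance. The model is smooth and control-affine, with compact convex input constraints, a stabilizable linearization, and a positive definite state cost. Optimal controls may be nonunique, so the infinite-horizon feedback may be discontinuous. Let $\delta>0$ bound the Lipschitz constant of the modeling error with respect to the control. It is shown that, outside a set of initial states of measure $O(\delta^2)$, the infinite-horizon feedback produces a unique trajectory of the plant, and MPC converges to it at the rate $e^{-2\mu(T-\tau)}+\tau$ known for linear models. This holds on bounded time intervals, while the trajectory stays in a compact set on which the optimal cost of the model is finite. For small errors and disturbances it holds uniformly in time. The exponent $2$ is optimal: in a planar example, an error of size $\delta$ in the input matrix makes MPC diverge, along every sequence $\tau\to0$, almost everywhere in an open set of measure at least $c\delta^2/\log^2\delta$.
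\end{abstract}

\noindent\textbf{Key words.} Convergence, Discontinuous Feedback, Hamilton--Jacobi Theory, Model Predictive Control

\noindent\textbf{MSC codes.} 93B45, 49L20, 34A36

\section{Introduction}
Model Predictive Control (MPC) turns open-loop optimal control into feedback. An optimal control problem with prediction horizon $T$ is solved from the measured state, the solution is applied during a control horizon $\tau$, and the state is measured again, see, e.g., \cite{GP}. The repetition is needed because the model never matches the plant exactly.

Much is known about the stability and the cost of this loop, both for exact models \cite{Gr,RA} and under plant-model mismatch \cite{KR,LSD,Mo}. Exponential convergence to the infinite-horizon optimal control has been proved for exact nonlinear models and small initial states \cite{KP}. Less is known about the trajectory that MPC produces on a plant that differs from its model. Veldman and Zuazua \cite{VZ} settled this question for linear unconstrained models and small modeling errors. They showed that MPC converges, at the rate $e^{-2\mu(T-\tau)}+\tau$, to the trajectory obtained by applying the infinite-horizon feedback of the model to the plant. In \cite[Section 5 and Appendix B]{VZ} they ask for an extension to nonlinear and constrained models, and they identify the nondifferentiability of the value functions as the obstacle.

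This obstacle concerns the limit equation itself. When there are several optimal controls, such as passing an object on the left or on the right, the feedback is discontinuous. A disturbance can drive the state across the discontinuities arbitrarily often, and an error in the input matrix can make them attracting. The theory of discontinuous feedback then provides stability and subsequential limits \cite{CLSS,Fi,Ha}, but in general no uniqueness and no rate. Uniqueness of trajectories for almost every initial state is known for vector fields in $W^{1,p}$ with $p>n$ \cite{CC} and for expansive one-sided Lipschitz fields \cite{CS,LS}. For fields of bounded variation, \cite{Am,BB} give uniqueness among flows that do not concentrate volume. The closed loops considered here are discontinuous, need not be one-sided Lipschitz, and can collapse open sets onto null sets.

In this paper, the question is answered for control-affine models with input constraints. The convergence theorem of \cite{VZ} does not extend to all initial states, and not even to almost all of them. It does extend, with the same rate, outside a set whose measure is \emph{quadratic} in the error in the way the control enters the plant. The exponent is optimal. No structure is imposed on the singular set of the value function. On bounded time intervals, the disturbance and the error in the drift need not be small.

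The paper is organized as follows. Section \ref{sec:main} describes the setting, the main idea, and the results. The convergence theorems are proved in Section \ref{sec:proofs}, and the counterexample is constructed in Section \ref{sec:example}. Section \ref{sec:conc} discusses limitations and open problems. The required properties of the value functions are derived in Appendix \ref{app}.

\section{Main ideas and results}\label{sec:main}

\subsection{Model predictive control}
The controller has access to the model
\begin{equation}\label{eq:model}
\dot x=f(x)+g(x)u,\qquad x(t)\in\R^n,\quad u(t)\in U\subset\R^m,
\end{equation}
whereas the plant is
\begin{equation}\label{eq:plant}
\dot y=\tilde f(y,u)+w(t),\qquad \tilde f(y,u):=f(y)+g(y)u+d(y,u),\qquad y(0)=y_0 .
\end{equation}
The disturbance $w$ is measurable and bounded. The modeling error $d$ satisfies $d(0,0)=0$ and
\[
|d(y,u)-d(\bar y,\bar u)|\le L|y-\bar y|+L_u|u-\bar u|,\qquad L_u\le L .
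\]
For $T\in(0,\infty]$, let $V_T(x)$ be the infimum of
\begin{equation}\label{eq:cost}
\int_0^T\Big(\ell(x(t))+\tfrac12|u(t)|^2\Big)\,\mathrm dt
\end{equation}
subject to \eqref{eq:model} and $x(0)=x$, and set $\Omega:=\{V_\infty<\infty\}$. Lebesgue measure is denoted by $|\cdot|$ and the open ball of radius $r$ around the origin by $B_r$. The following is assumed throughout.

\begin{assumption}\label{ass}
The functions $f,g,\ell$ are smooth, $f$ and $g$ are Lipschitz, $f(0)=0$, $\ell(0)=0$, and $\ell(x)\ge c_\ell\min\{|x|^2,1\}$ for some $c_\ell>0$. The set $U$ is compact and convex and contains $0$ in its interior. The pair $(A,B):=(Df(0),g(0))$ is stabilizable.
\end{assumption}

Let $P_\infty$ be the positive definite solution of $A^\top P+PA-PBB^\top P+D^2\ell(0)=0$ and let $A_\infty:=A-BB^\top P_\infty$. Fix $\mu>0$ such that all eigenvalues of $A_\infty$ have real part less than $-\mu$.

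\begin{algorithm}[MPC]\label{alg}
Choose $0<\tau\le1$ and $\tau\le T<\infty$, and let $\eta\ge0$ bound the measurement error. For $k=0,1,2,\dots$ do the following.

\noindent\textbf{Step 1} Obtain a measurement $\hat y_k$ with $|\hat y_k-y_\MPC(k\tau)|\le\eta$.

\noindent\textbf{Step 2} Select any minimizer $u_k$ of \eqref{eq:cost} for the initial state $\hat y_k$.

\noindent\textbf{Step 3} Apply $u_\MPC(t)=u_k(t-k\tau)$ to \eqref{eq:plant} for $t\in[k\tau,k\tau+\tau)$.
\end{algorithm}

The question is whether the plant trajectory $y_\MPC$ converges when $T\to\infty$ and $\tau,\eta\to0$, with $d$ and $w$ fixed.

\subsection{Main idea}
The minimum in the Hamiltonian
\[
H(x,p):=\min_{u\in U}\big\{\langle p,f(x)+g(x)u\rangle+\ell(x)+\tfrac12|u|^2\big\}
\]
is attained at $\cU(x,p):=\Pi_U(-g(x)^\top p)$, where $\Pi_U$ is the projection onto $U$. By the maximum principle, every optimal control for $T<\infty$ has the form $u=\cU(x,p)$ with
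\begin{equation}\label{eq:ham}
\dot x=H_p(x,p),\qquad \dot p=-H_x(x,p),\qquad p(T)=0 .
\end{equation}
The right-hand sides in \eqref{eq:ham} are locally Lipschitz. Let $\mathcal P_T(x)$ be the set of values $p(0)$ that belong to optimal controls for the initial state $x$. The next lemma replaces the convergence of the Riccati equation used in \cite{VZ}. It is proved in Appendix \ref{app}. Parts (i) and (ii) are of a standard type, cf.\ \cite{CaSi,KP,Lu}.

\begin{lemma}\label{lem:V}
\begin{itemize}
\item[(i)] The set $\Omega$ is open, the sublevel sets of $V_\infty$ are compact, and $V_\infty$ is locally semiconcave in $\Omega$. At points of differentiability, $H(x,\nabla V_\infty(x))=0$.
\item[(ii)] There are $r_\circ,C>0$ such that $V_\infty$ is smooth in $B_{r_\circ}$, $D^2V_\infty(0)=P_\infty$, and $|p-\nabla V_\infty(x)|\le Ce^{-2\mu T}$ for all $x\in B_{r_\circ}$, $T\ge1$, and $p\in\mathcal P_T(x)$.
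\item[(iii)] For every compact $\cK\subset\Omega$ there are $C,T_1$ with the following property. If $T\ge T_1$, $x,\bar x\in\cK$, $p\in\mathcal P_T(x)$, and $\bar p=\nabla V_\infty(\bar x)$ exists, then $|p|\le C$ and
\begin{equation}\label{eq:almost}
\langle p-\bar p,x-\bar x\rangle\le C|x-\bar x|^2+Ce^{-2\mu T}\big(|p-\bar p|+|x-\bar x|\big).
\end{equation}
\end{itemize}
\end{lemma}

The candidate limit is the plant driven by the feedback $\cU(z,\nabla V_\infty(z))$. Since this feedback may be discontinuous, the limit equation is understood as
\begin{equation}\label{eq:ideal}
\dot z_\infty\in\co\big\{\tilde f(z_\infty,\cU(z_\infty,p)):p\in D^+V_\infty(z_\infty)\big\}+w(t),\qquad z_\infty(0)=y_0,
\end{equation}
where $D^+$ is the superdifferential. This notion includes Filippov solutions. Solutions exist and can be continued while they stay in a compact subset of $\Omega$ \cite{Fi}.

The exponent $2$ comes from a short computation. Let $u=\cU(x,p)$ and $\bar u=\cU(x,\bar p)$. Because $\Pi_U$ is firmly nonexpansive,
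\begin{equation}\label{eq:square}
\langle\tilde f(x,u)-\tilde f(x,\bar u),\bar p-p\rangle\ge|u-\bar u|^2-L_u|u-\bar u||p-\bar p|\ge-\tfrac14L_u^2|p-\bar p|^2 .
\end{equation}
Up to a smooth function, $-V_\infty$ is locally convex. Hence a jump of $\nabla V_\infty$ can repel trajectories strongly, but it can push them together only at a relative speed of order $L_u^2$. This suggests that only a volume of order $L_u^2$ is captured. The main work is to show that, outside a set of comparable volume, trajectories respond in a Lipschitz way to perturbations, although they cross the singular set.

To formulate this, let $\phi:\R^n\to\R$ be convex and Lipschitz, let $S\ge2\,\mathrm{Lip}(\phi)+1$, and let $t_f>0$. Let $\mathcal F(\Lambda,\lambda)$ be the class of maps $F:[0,t_f]\times\R^n\times\bar B_S\to\R^n$ that are measurable in $t$, bounded by $\Lambda$, $\Lambda$-Lipschitz in each of the other two arguments, and satisfy
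\begin{equation}\label{eq:hypo}
\langle F(t,x,q)-F(t,x,\bar q),q-\bar q\rangle\ge-\lambda|q-\bar q|^2 .
\end{equation}
Motivated by \eqref{eq:almost}, let $\partial^\eps\phi(x)$ be the set of $q\in\bar B_S$ such that
\begin{equation}\label{eq:enl}
\langle q-\nabla\phi(\bar x),x-\bar x\rangle\ge-\eps\big(|q-\nabla\phi(\bar x)|+|x-\bar x|+\eps\big)
\end{equation}
at all points $\bar x$ where $\phi$ is differentiable. This set contains $\partial\phi(x)$ and increases with $\eps$. A Lipschitz curve $y$ is called an \emph{$\eps$-solution} if $\dot y(t)$ lies within distance $\eps$ of $\co F(t,y(t),\partial^\eps\phi(y(t)))$ for almost every $t$.

\begin{theorem}[Stability of the inclusion]\label{thm:inc}
Fix $\phi,S,t_f,\Lambda$ and a compact set $\cK\subset\R^n$. There is a constant $C_0$, and for every $\lambda>0$ a constant $K$, such that the following holds. For every $F\in\mathcal F(\Lambda,\lambda)$ there is a set $E$ with $|E|\le C_0\lambda$ such that
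\begin{equation}\label{eq:inc}
\max_{[0,t']}|y-\bar y|+\int_0^{t'}\diam\big(\partial^\eps\phi(y)\cup\partial^\eps\phi(\bar y)\big)\,\mathrm dt\le K\eps
\end{equation}
for all $y_0\in\cK\setminus E$, $\eps\in(0,1]$, $t'\le t_f$, and all $\eps$-solutions $y,\bar y$ on $[0,t']$ that start within distance $\eps$ of $y_0$.
\end{theorem}

Two ingredients of the proof come from the theory of rough flows. Thin neighborhoods adapted to Alberti's rank-one theorem \cite{Al} are used in \cite{Am,BB}, and maximal functions are used in \cite{CDL,CC}. Here the measure $\Delta\phi$ is pulled back along the flow before the maximal function is taken. An induction from large to small scales then shows that neighboring flow lines are barriers which no approximate solution can cross.

\subsection{Main results}
The errors in Algorithm \ref{alg} are measured by
\begin{equation}\label{eq:eps}
\eps_\MPC:=e^{-2\mu(T-\tau)}+\tau\big(L+|w|_{L^\infty}\big)+\eta .
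\end{equation}

\begin{theorem}[Convergence of MPC]\label{thm:conv}
Let $\cK\subset\Omega$ be compact and let $t_f,\bar L>0$. There is a constant $C_0$, and for every $\delta>0$ there are constants $K,\eps_0>0$, such that the following holds. For every plant with $L+|w|_{L^\infty}\le\bar L$ and $L_u\le\delta$ there is a set $E$ with
\[
|E|\le C_0\delta^2
\]
and with this property. Let $y_0\in\cK\setminus E$ and $t'\le t_f$, and let $z_\infty$ be a solution of \eqref{eq:ideal} that stays in $\cK$ on $[0,t']$. Then $z_\infty$ is the only solution on $[0,t']$, the control $v_\infty:=\cU(z_\infty,\nabla V_\infty(z_\infty))$ is defined for almost every $t$, and
\begin{equation}\label{eq:conv}
\max_{[0,t']}|y_\MPC-z_\infty|+|u_\MPC-v_\infty|_{L^1(0,t')}\le K\eps_\MPC\qquad\text{whenever }\eps_\MPC\le\eps_0 .
\end{equation}
\end{theorem}

The set $E$ does not depend on $T$, $\tau$, the measurement errors, or the selected minimizers. If $\Omega=\R^n$, the condition on $z_\infty$ can be met for any bounded set of initial states by enlarging $\cK$. For small errors, this condition and the restriction to bounded time intervals can both be removed.

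\begin{theorem}[Uniform convergence of MPC]\label{thm:unif}
Let $\cK\subset\Omega$ be compact. There are constants $\bar L,C_0>0$, and for every $\delta>0$ constants $K,\eps_0>0$, such that the following holds. For every plant with $L+|w|_{L^\infty}\le\bar L$ and $L_u\le\delta$ there is a set $E$ with $|E|\le C_0\delta^2$ such that, for $y_0\in\cK\setminus E$, \eqref{eq:ideal} has a unique solution on $[0,\infty)$ and
\[
|y_\MPC(t)-z_\infty(t)|+|u_\MPC-v_\infty|_{L^1(t,t+1)}\le K\eps_\MPC\qquad\text{for all }t\ge0,\text{ whenever }\eps_\MPC\le\eps_0 .
\]
\end{theorem}

\begin{remark}
If $L_u=0$, then $\delta$ is arbitrary. The conclusions then hold for almost every $y_0\in\cK$, with constants that depend on $y_0$. The next theorem shows that this can be destroyed by an arbitrarily small constant error in the input matrix.
\end{remark}

\begin{theorem}[Nonconvergence of MPC]\label{thm:non}
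There are $c>0$ and a model with $n=2$, $m=1$, and $\Omega=\R^2$ that satisfies Assumption \ref{ass} and has the following property. Let $\delta\in(0,\frac1{10}]$, $d(y,u)=(0,-\delta u)^\top$, $w\equiv0$, and $\eta=0$. Then there is an open set $\mathcal O\subset B_7$ with
\[
|\mathcal O|\ge c\,\delta^2/\log^2\delta
\]
such that, for all sequences $\tau_j\to0$ and $T_j\ge4$, the trajectories $y_\MPC$ fail to converge in $C([0,2];\R^2)$ for almost every $y_0\in\mathcal O$.
\end{theorem}

In particular, $\delta^2$ cannot be replaced by a higher power in Theorems \ref{thm:conv} and \ref{thm:unif}. The failure is not caused by ties between minimizers, which occur only for a null set of initial states.

\section{Proofs}\label{sec:proofs}
Theorems \ref{thm:inc}, \ref{thm:conv}, and \ref{thm:unif} are proved in this section.

\subsection{Three properties of convex functions}
The distributional Hessian $D^2\phi$ is a positive semidefinite matrix of measures. Its trace is denoted by $\nu$. In given orthonormal coordinates, write $x=(x_1,x')$ and $\nu':=\nu-\partial_{11}\phi$. For $Z\subset\R^n$, let $\osc_1(Z)$ and $\osc'(Z)$ be the diameters of $\{p_1:p\in\partial\phi(Z)\}$ and $\{p':p\in\partial\phi(Z)\}$. For a fixed $\kappa\in(0,1]$, define the thin boxes
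\[
Q_r:=\{x:|x_1|\le\kappa r,\ |x'|\le r\}.
\]
If $n=1$, all primed quantities are absent.

\begin{lemma}\label{lem:osc}
There is a constant $C_\kappa$, depending only on $\kappa$ and $n$, such that for all $z$ and $R>0$
\[
\osc'(z+Q_R)\le\frac{R}{\kappa R^n}\big(\kappa^3\nu+C_\kappa\nu'\big)(z+Q_{2R}).
\]
\end{lemma}
\begin{proof}
Let $Z_r:=\{|x_1|<r,\ |x'|<r\}$. By the substitution $\psi(x)=\phi(z+R(\kappa x_1,x'))$, it suffices to show that convex functions $\psi$ satisfy
\[
\osc'(\bar Z_1)\le\kappa\,\Delta\psi(Z_2)+C\Delta'\psi(Z_2),
\]
where $\osc'$ now refers to $\psi$. If this fails, there are $\psi_j$ with $\Delta\psi_j(Z_2)=1$ and $\osc'(\bar Z_1)>\kappa+j\Delta'\psi_j(Z_2)$. By Poincar\'e's inequality, the $\psi_j$ are bounded in $L^1(Z_2)$ after subtracting affine functions. Being convex, they are locally equi-Lipschitz. Thus $\Delta'\psi_j(Z_2)\to0$, and a subsequence converges locally uniformly to a convex $\psi$ with $\Delta'\psi=0$. Positive semidefiniteness forces all entries of $D^2\psi$ except $\partial_{11}\psi$ to vanish, so $\nabla'\psi$ is constant. Since limits of subgradients are subgradients, this contradicts $\osc'(\bar Z_1)>\kappa$.
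\end{proof}

\begin{lemma}\label{lem:loc}
Let $\mathcal B$ be a ball and $\zeta>0$. There are a constant $D$ and a finite grid of congruent cubes $P_i$ of side at most $1$ covering $\mathcal B$, with unit vectors $e_i$ and measures $\sigma_i\ge0$, such that $\sum_i\sigma_i(\R^n)\le\zeta$ and
\[
\nu-\partial^2_{e_i}\phi\le D\,\mathrm dx+\sigma_i\qquad\text{on the tripled cube }3P_i .
\]
\end{lemma}
\begin{proof}
Write $\nu=\nu^a\mathrm dx+\nu^s$. Alberti's theorem \cite{Al} states that the singular part of the derivative of a BV map has a density of rank one with respect to its total variation. Applied to $\nabla\phi$, it shows that the singular part of $D^2\phi$ is $G\nu^s$, where $G(x)$ is an orthogonal projection of rank one. The stated inequality therefore holds with
\[
\sigma_i:=\big((\nu^a-D)^+\mathrm dx+\|G-e_ie_i^\top\|\,\nu^s\big)\big|_{3P_i}.
\]
Approximate $G$ in $L^1_{\rm loc}(\nu^s)$ by a continuous matrix field $\tilde G$. Let $e_ie_i^\top$ be a rank-one orthogonal projection closest to $\tilde G(x_i)$, where $x_i$ is the center of $P_i$. Then
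\[
\|G(x)-e_ie_i^\top\|\le2\|G(x)-\tilde G(x)\|+2\|\tilde G(x)-\tilde G(x_i)\| .
\]
The cubes $3P_i$ have bounded overlap. It remains to take $D$ large, $\tilde G$ close to $G$, and then the cubes small.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $q\in\partial^\eps\phi(y)$, $\rho\ge2\eps$, and $o\ge\diam\partial\phi(y+\bar B_\rho)$. Then there are $x\in y+\bar B_\rho$ and $p\in\partial\phi(x)$ with $|q-p|\le2\eps(2+o/\rho)$.
\end{lemma}
\begin{proof}
Let $x$ minimize $\phi-\langle q,\cdot\rangle$ over $y+\bar B_\rho$. Then $q-p=s(x-y)/\rho$ for some $p\in\partial\phi(x)$ and $s\ge0$, where $s=0$ unless $|x-y|=\rho$. Hence $s=|q-p|$ and $\langle q-p,y-x\rangle=-s\rho$. The vector $p$ is a convex combination of limits of gradients at points tending to $x$, and these limits lie within distance $o$ of $p$. Thus \eqref{eq:enl} gives $s\rho\le\eps(s+o+2\rho)$, which implies the claim.
\end{proof}

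\subsection{Stability of the inclusion (Theorem \ref{thm:inc})}
In this subsection, $C$ denotes constants that depend only on $n$ and $\Lambda$.

\medskip\noindent\emph{Step 1: Parameters.}
Step 4 produces constants $C_1=C_1(n)$, $C_2=C_2(n,\Lambda)\ge1$, and $c_3=c_3(n,\Lambda)\le1/(800C_2)$, in this order. Set
\begin{equation}\label{eq:par}
N:=\frac1{200C_1\lambda},\qquad M:=C_2N,\qquad\kappa:=\frac{c_3}{N^2},\qquad\gamma:=\frac{\kappa^3}{C_\kappa}.
\end{equation}
If $N<1$, the theorem holds with $E=\cK$. So assume $N\ge1$, which gives $\kappa\le M\kappa\le1/800$. Let $\mathcal B$ be a ball containing $\cK+\bar B_{\Lambda t_f}$, and apply Lemma \ref{lem:loc} with $\zeta=\gamma\lambda$. Divide $[0,t_f]$ into intervals of equal length $h$, and put
\[
r_0:=200(\Lambda+1+S)h/\kappa .
\]
Take $h$ so small that $h\le\kappa^2$, $Dh\le\gamma$, and $\Lambda h+64Mr_0$ is less than the side of the cubes. None of these choices depends on $F$.

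\medskip\noindent\emph{Step 2: The exceptional set for a smooth flow.}
Let $\phi^j$ and $F^j$ be mollifications of $\phi$ in $x$ and of $F$ in $(x,q)$ at scale $1/j$. Let $X_t$ be the flow of $b(t,x):=F^j(t,x,\nabla\phi^j(x))$. Convexity gives
\[
\langle\nabla\phi^j(x)-\nabla\phi(\bar x),x-\bar x\rangle\ge-2|\phi^j-\phi|_{L^\infty}.
\]
Hence all flow lines are $\eps_j$-solutions, where $\eps_j\to0$. Take $j$ so large that $\eps_j\le1$.

By \eqref{eq:hypo}, $\operatorname{div}b\ge-n\Lambda-\lambda\Delta\phi^j$. So $\mathcal J_t:=e^{n\Lambda t}\det DX_t$ satisfies $\partial_t\mathcal J_t\ge-\lambda\Delta\phi^j(X_t)\mathcal J_t$. If $\mathcal J_t(x)$ drops below $\frac12$, then $\lambda\int_0^{t_f}\Delta\phi^j(X_t(x))\mathcal J_t(x)\,\mathrm dt\ge\frac12$. Integrating in $x$ and changing variables shows that
\begin{equation}\label{eq:compress}
\big|\{x\in\cK:\min_t\mathcal J_t(x)<\tfrac12\}\big|\le2\lambda t_fe^{n\Lambda t_f}\,\nu(\mathcal B+\bar B_1).
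\end{equation}

Now fix one of the intervals $I=[t_0,t_0+h]$ and write $Y_t:=X_t\circ X_{t_0}^{-1}$. For each cube define the pulled-back measures
\[
\hat\nu_i(Z):=\int_I\nu(Y_t(Z)\cap3P_i)\,\mathrm dt,\qquad\hat\sigma_i(Z):=\int_I\sigma_i(Y_t(Z))\,\mathrm dt .
\]
Use coordinates whose first axis is $e_i$, and call $z_0\in P_i$ \emph{good for $I$} if
\begin{equation}\label{eq:good}
\hat\nu_i(z_0+Q_r)\le N|Q_r|\quad\text{and}\quad\hat\sigma_i(z_0+Q_r)\le\gamma|Q_r|\qquad\text{for all }r>0 .
\end{equation}
The sets $Q_r$ are the balls of a norm. By the Hardy--Littlewood inequality, the points of $\mathcal B$ that are not good for $I$ have measure at most
\begin{equation}\label{eq:HL}
5^nh\sum_i\Big(\frac{\nu(3P_i)}N+\frac{\sigma_i(\R^n)}\gamma\Big)\le Ch\lambda\big(1+\nu(\mathcal B+\bar B_{3\sqrt n})\big).
\end{equation}
Let $E_j$ consist of the set in \eqref{eq:compress} and of all $x\in\cK$ such that $X_{t_0}(x)$ is not good for some interval $I$. Outside the set in \eqref{eq:compress}, $\det DX_t\ge\frac12e^{-n\Lambda t_f}$. Summing \eqref{eq:HL} over the $t_f/h$ intervals therefore gives $|E_j|\le C_0\lambda$, with $C_0$ independent of $\lambda$, $F$, and $j$.

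\medskip\noindent\emph{Step 3: Slabs between flow lines.}
Let $z_0\in P_i$ be good for $I$. Put $z(t):=Y_t(z_0)$ and $y_r^\pm(t):=Y_t(z_0\pm\kappa re_i)$, and let $b_r^\pm(t)$ be the first coordinate of $y^\pm_r(t)$. Define
\[
\Sigma_r(t):=\{x:b_r^-(t)\le x_1\le b_r^+(t),\ |x'-z'(t)|\le r\},
\]
so that $\Sigma_r(t_0)=z_0+Q_r$. Write $\eps(r):=\min\{1,\kappa^2r\}$. Only scales $r\ge\eps_j/\kappa^2$ are considered, so all flow lines are $\eps(r)$-solutions.

Call the scale $r$ \emph{regular} if any two $\eps(r)$-solutions $y,\bar y$ that lie in $\Sigma_r$ during $[s,t]\subset I$ satisfy
\begin{gather}
\int_s^t\Big(|\dot y-\dot{\bar y}|+\diam\big(\partial^{\eps(r)}\phi(y)\cup\partial^{\eps(r)}\phi(\bar y)\big)\Big)\le M\kappa r,\label{eq:R1}\\
(y_1-\bar y_1)(s)>\frac{\kappa r}{50}\quad\Longrightarrow\quad(y_1-\bar y_1)(t)\ge(y_1-\bar y_1)(s)-\frac{\kappa r}{100}.\label{eq:R2}
\end{gather}
A regular scale has the following properties for all $t\in I$.
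\begin{itemize}
\item[(a)] The flow lines $z,y^\pm_{r/8},y^\pm_{r/4},y^\pm_{r/2},y^\pm_r$ stay in $\Sigma_r$. The gaps between their first coordinates are at least their initial values minus $\kappa r/100$.
\item[(b)] $z(t)+Q_{r/4}\subset\Sigma_{r/2}(t)$ and $\Sigma_r(t)\subset z(t)+Q_{2Mr}$.
\item[(c)] $\Sigma_{r/2}(t)\subset Y_t(z_0+Q_r)$.
\item[(d)] Every $\eps(r)$-solution that lies in $z_0+Q_{r/2}$ at time $t_0$ stays in $\Sigma_r$.
\end{itemize}
Indeed, while the nine curves in (a) lie in $\Sigma_r$, \eqref{eq:R2} keeps them strictly ordered, and \eqref{eq:R1} keeps their primed components within $r/800$ of $z'$. By continuity this persists on $I$. Property (b) follows from (a) and \eqref{eq:R1}.

For (c), let $y$ be a flow line with $y(t)\in\Sigma_{r/2}(t)$. Suppose that it meets $\partial\Sigma_r$ before time $t$, and let $s$ be the last such time. By \eqref{eq:R1}, $|y'(s)-z'(s)|<r$. So, say, $y_1(s)=b_r^+(s)$. Then (a) and \eqref{eq:R2} with $\bar y=y^+_{r/2}$ give $y_1(t)>b^+_{r/2}(t)$, a contradiction.

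For (d), \eqref{eq:R1} prevents the curve from reaching $|x'-z'|=r$, and \eqref{eq:R2} keeps its first coordinate at a distance of at least $0.49\kappa r$ from $b_r^\pm$.

\medskip\noindent\emph{Step 4: All scales are regular.}
The integrand in \eqref{eq:R1} is at most $2(\Lambda+1+S)$, so all $r\ge r_0$ are regular. By induction, it suffices to show that $r<r_0$ is regular if all scales of at least $8r$ are.

Let $R:=16Mr$. Properties (a)--(c) at the scales $8r$ and $8R$ give
\begin{equation}\label{eq:incl}
\Sigma_{4r}(t)\subset Y_t(z_0+Q_{8r})\cap(z(t)+Q_R),\qquad z(t)+Q_{2R}\subset Y_t(z_0+Q_{8R}).
\end{equation}
The choice of $h$ ensures that $z(t)+Q_{2R}\subset3P_i$. Put $o'(t):=\osc'(z(t)+Q_R)$. Lemmas \ref{lem:osc} and \ref{lem:loc}, together with \eqref{eq:good} and \eqref{eq:incl}, show that
\begin{equation}\label{eq:oprime}
\int_Io'\,\mathrm dt\le C(n)R\big(\kappa^3N+C_\kappa(\gamma+Dh)\big)\le C(n)MN\kappa^3r .
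\end{equation}

Next consider the first component of the gradient. Let $B'$ be the open ball of radius $r$ around $z'(t)$ in $\R^{n-1}$, and let
\[
Z^\pm:=\{x:\tfrac12\kappa r<\pm(x_1-b_{2r}^\pm(t))<\kappa r,\ x'\in B'\}.
\]
By (a) at scale $8r$, these sets lie in $\Sigma_{4r}(t)$. If $p\in\partial\phi(\Sigma_{2r}(t))$ and $\bar p\in\partial\phi(Z^\pm)$, the monotonicity of $\partial\phi$ gives $\pm(p_1-\bar p_1)\le6o'/\kappa$. Moreover, the average of $\partial_1\phi$ over $Z^+$ minus its average over $Z^-$ is at most $\nu(\Sigma_{4r}(t))/|B'|$. This follows by testing $\partial_{11}\phi\le\nu$ with the indicator of $B'$ times a trapezoidal function of $x_1$. Therefore
\[
\osc_1(\Sigma_{2r}(t))\le\nu(\Sigma_{4r}(t))/|B'|+12\,o'(t)/\kappa .
\]
The function $o(t):=\osc_1(\Sigma_{2r}(t))+o'(t)$ bounds $\diam\partial\phi(\Sigma_{2r}(t))$. By \eqref{eq:good}, \eqref{eq:incl}, \eqref{eq:oprime}, and $M\kappa\le1$,
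\begin{equation}\label{eq:o}
\int_Io\,\mathrm dt\le C_1N\kappa r
\end{equation}
with $C_1$ depending only on $n$. This defines $C_1$.

Now let $y,\bar y\in\Sigma_r(t)$, $q\in\partial^{\eps(r)}\phi(y)$, and $\bar q\in\partial^{\eps(r)}\phi(\bar y)$. By \eqref{eq:incl}, $|y-\bar y|\le3r$. The balls of radius $\rho:=\kappa r/400\ge2\eps(r)$ around $y$ and $\bar y$ lie in $\Sigma_{2r}(t)$, by (a) at scale $8r$. Lemma \ref{lem:proj} gives points $x,\bar x$ in these balls and $p\in\partial\phi(x)$, $\bar p\in\partial\phi(\bar x)$ with
\begin{equation}\label{eq:qp}
|q-p|+|\bar q-\bar p|\le C(r+\kappa o).
\end{equation}
Since $|p-\bar p|\le o$, the integrand in \eqref{eq:R1} is at most $C(r+o)$. By \eqref{eq:o} and $h\le\kappa$, its integral is at most $C_2N\kappa r$. This defines $C_2$ and proves \eqref{eq:R1}.

Suppose in addition that $y_1-\bar y_1\ge\kappa r/100$. Then $x_1-\bar x_1\ge\kappa r/200$ and $|x'-\bar x'|\le3r$, so the monotonicity of $\partial\phi$ gives $p_1-\bar p_1\ge-600\,o'/\kappa$. Use \eqref{eq:hypo} if $p_1>\bar p_1$ and the Lipschitz bound otherwise to obtain
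\[
F_1(t,y,(p_1,p'))-F_1(t,y,(\bar p_1,p'))\ge-\lambda o-600\Lambda o'/\kappa .
\]
With \eqref{eq:qp} and $|p'-\bar p'|\le o'$, it follows that
\[
F_1(t,y,q)-F_1(t,\bar y,\bar q)\ge-\lambda o-C(r+\kappa o+o'/\kappa).
\]
This bound is preserved under convex combinations. Hence, for two $\eps(r)$-solutions in $\Sigma_r$, it holds for $\dot y_1-\dot{\bar y}_1$, with a larger $C$, as long as $y_1-\bar y_1\ge\kappa r/100$. By \eqref{eq:oprime} and \eqref{eq:o}, the total decrease of $y_1-\bar y_1$ during that time is at most
\[
\kappa r\Big(C_1\lambda N+C\big(h/\kappa+N\kappa+MN\kappa\big)\Big)\le\kappa r\Big(\frac1{200}+Cc_3\Big)\le\frac{\kappa r}{100},
\]
where the last inequality defines $c_3$. A gap that starts above $\kappa r/50$ therefore never reaches $\kappa r/100$, and \eqref{eq:R2} follows.

\medskip\noindent\emph{Step 5: Conclusion.}
Let $\eps_j\le\eps\le1$, and let $y$ be an $\eps$-solution with $|y(t_0)-z_0|\le\eps$. Apply (d) and \eqref{eq:R1} with $r=\eps/\kappa^2$. On the part of $I$ where $y$ is defined, both $|y-z|$ and the integral of $\diam(\partial^\eps\phi(y)\cup\partial^\eps\phi(z))$ are then at most $K_0\eps$, where $K_0:=1+M/\kappa$.

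For $y_0\in\cK\setminus E_j$, use this on the successive intervals with $\eps,K_0\eps,K_0^2\eps,\dots$ in place of $\eps$. This proves \eqref{eq:inc} for $\bar y=X_t(y_0)$ and $\eps_j\le\eps\le K_0^{-t_f/h}$. For larger $\eps$, \eqref{eq:inc} holds because its left-hand side is bounded. The triangle inequality extends it to any two $\eps$-solutions, with $K$ independent of $F$ and $j$.

Finally let $E:=\liminf_jE_j$. By Fatou's lemma, $|E|\le C_0\lambda$. A point $y_0\in\cK\setminus E$ lies outside $E_j$ for infinitely many $j$. Since $\eps_j\to0$, \eqref{eq:inc} holds for all $\eps\in(0,1]$. \qed

\subsection{Convergence of MPC (Theorem \ref{thm:conv})}
Here $C$ denotes constants that depend only on the model, $\mu$, $\cK$, and $\bar L$. Choose $r>0$ with $\cK':=\cK+\bar B_{3r}\subset\Omega$, and $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ near $\cK'$. Set
\[
\phi_0(x):=\alpha\sqrt{1+|x|^2},\qquad\phi:=\phi_0-\chi V_\infty,\qquad F(t,x,q):=\chi(x)\tilde f\big(x,\cU(x,\nabla\phi_0(x)-q)\big)+w(t).
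\]
By Lemma \ref{lem:V}(i), $\phi$ is convex and Lipschitz for large $\alpha$. There is also $c>0$, independent of $\alpha$, such that for all $x\in\cK'$ and $\bar x\in\R^n$
\begin{equation}\label{eq:phi0}
\langle\nabla\phi_0(x)-\nabla\phi_0(\bar x),x-\bar x\rangle\ge c\,\alpha|x-\bar x|\min\{|x-\bar x|,1\}.
\end{equation}
For large $\alpha$, $S$, and $T'$, it follows that
\begin{equation}\label{eq:member}
x\in\cK+\bar B_{2r},\quad p\in\mathcal P_{T'}(x)\quad\Longrightarrow\quad\nabla\phi_0(x)-p\in\partial^{\eps}\phi(x)\ \text{ with }\eps=Ce^{-2\mu T'}.
\end{equation}
Indeed, for $\bar x\in\cK'$, \eqref{eq:enl} follows from \eqref{eq:almost}, whose quadratic term is absorbed by \eqref{eq:phi0}. For $\bar x\notin\cK'$, it follows from \eqref{eq:phi0}, because $|x-\bar x|\ge r$ and $p$ and $\nabla(\chi V_\infty)$ are bounded.

By \eqref{eq:square}, $F\in\mathcal F(\Lambda,\delta^2/4)$, with the same $\Lambda$ for all plants under consideration. Let $E$ be the set from Theorem \ref{thm:inc}, and let $y_0\in\cK\setminus E$.

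On $\cK'$ one has $\partial\phi=\nabla\phi_0-D^+V_\infty$. So solutions of \eqref{eq:ideal} are $\eps$-solutions for every $\eps>0$ while they stay in $\cK'$. Letting $\eps\to0$ in \eqref{eq:inc} shows that any other solution coincides with $z_\infty$ until it leaves $\cK'$, and hence on $[0,t']$. It also shows that $\partial\phi(z_\infty(t))$ is a singleton for almost every $t$, so $v_\infty$ is well defined.

For $t\in[k\tau,k\tau+\tau)$, let $x(t)$ and $p(t)$ be the state and adjoint state predicted for time $t$ in Step 2 of Algorithm \ref{alg}. Then $u_\MPC=\cU(x,p)$. By the optimality principle, $p(t)\in\mathcal P_{T'}(x(t))$ with $T'=T-(t-k\tau)\ge T-\tau$. As long as $y_\MPC$ stays in $\cK+\bar B_r$, Gr\"onwall's lemma on $[k\tau,t]$ gives
\begin{equation}\label{eq:pred}
|x(t)-y_\MPC(t)|\le C\big(\eta+\tau(L+|w|_{L^\infty})\big)\le C\eps_\MPC .
\end{equation}
For small $\eps_0$, \eqref{eq:member} therefore applies. Together with \eqref{eq:pred}, it shows that $q:=\nabla\phi_0(x)-p$ satisfies
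\[
q\in\partial^{C\eps_\MPC}\phi(y_\MPC),\qquad|\dot y_\MPC-F(t,y_\MPC,q)|\le C\eps_\MPC .
\]
So $y_\MPC$ is a $C\eps_\MPC$-solution up to the first time at which $|y_\MPC-z_\infty|=r$. By \eqref{eq:inc}, there is no such time in $[0,t']$ if $\eps_0$ is small, and the state estimate in \eqref{eq:conv} follows. The control estimate follows from the integral in \eqref{eq:inc} and
\[
|u_\MPC-v_\infty|\le C\big(|x-z_\infty|+|q-\nabla\phi(z_\infty)|\big).
\]
This completes the proof. \qed

\subsection{Uniform convergence of MPC (Theorem \ref{thm:unif})}
By Lemma \ref{lem:V}(ii), the feedback $\cU(z,\nabla V_\infty(z))$ is smooth in $B_r$ for small $r<r_\circ$. There the closed-loop vector field differs from $A_\infty z$ by a map with Lipschitz constant $O(r+\bar L)$. Fix $r$ and an upper bound for $\bar L$ so small that this constant is less than $\mu/(2M_\infty)$, where $\|e^{A_\infty t}\|\le M_\infty e^{-\mu t}$.

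Choose $0<v_0<v$ with $\{V_\infty\le v_0\}\subset B_{r/2}$ and $\cK\subset\{V_\infty\le v\}$. Let $c>0$ be a lower bound for $\ell$ on $\{v_0\le V_\infty\le v+1\}$. Apply Theorem \ref{thm:conv} to the compact set $\{V_\infty\le v+1\}$ with $t_f=2v/c$. For $y_0\in\cK\setminus E$, and while $z_\infty$ stays in that set, Lemma \ref{lem:V}(i) gives for almost every $t\le t_f$
\[
\tfrac{\mathrm d}{\mathrm dt}V_\infty(z_\infty)\le-\ell(z_\infty)+C\bar L .
\]
Decrease $\bar L$ so that $C\bar L\le c/2$. Then $z_\infty$ stays in $\{V_\infty\le v\}$ and lies in $\{V_\infty\le v_0\}$ at time $t_f$. In $B_r$, \eqref{eq:ideal} is a Lipschitz differential equation, and the same inequality makes $\{V_\infty\le v_0\}$ invariant. So $z_\infty$ exists and is unique for all time.

Let $t\ge t_f$ and $e:=y_\MPC-z_\infty$. As long as $|e|\le r/4$, \eqref{eq:pred} and Lemma \ref{lem:V}(ii) give
\[
|u_\MPC-\cU(y_\MPC,\nabla V_\infty(y_\MPC))|\le C\eps_\MPC .
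\]
Thus $|\dot e-A_\infty e|\le\frac{\mu}{2M_\infty}|e|+C\eps_\MPC$. The variation of constants formula and Gr\"onwall's lemma yield $|e(t)|\le M_\infty|e(t_f)|+C\eps_\MPC$. By \eqref{eq:conv}, this is less than $r/4$ for small $\eps_0$, so both bounds hold for all $t\ge t_f$. Combining them with \eqref{eq:conv} proves the theorem. \qed

\section{An example (Theorem \ref{thm:non})}\label{sec:example}

\subsection{The model}
The state is $(s,\xi)$, where $s$ is the distance to a target and $\xi$ is a lateral position. An object at $\xi=0$, $2\le s\le3$ has to be passed on one of its sides. Let
\[
\dot s=-\psi(s),\qquad\dot\xi=a(s)u,\qquad\ell(s,\xi)=s^2+\chi_1(s)\xi^2+\chi_2(s)\Psi(\xi),
\]
with the following smooth functions.
\begin{itemize}
\item $\psi$ is Lipschitz, $\psi(s)=s$ near $0$, $s\psi(s)>0$ for $s\ne0$, and $\psi=1$ on $[1,\infty)$.
\item $0\le a\le1$, $a=1$ on $(-\infty,1]$, $a=0$ on $[2,3]\cup[5,\infty)$, and $a(s)=e^{-1/(5-s)}$ on $[4,5)$.
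\item $\chi_1\ge0$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$, and $\chi_2\ge0$ is supported in $[2,3]$ and has integral $1$.
\item $\Psi$ is even, $\Psi(\xi)=\frac12(|\xi|-1)^2$ for $|\xi|\ge\rho$, and $\Psi(\xi)\ge\frac12-\rho$ for $|\xi|\le\rho$.
\end{itemize}
The number $\rho\in(0,\frac12)$ and the interval $U=[-\bar u,\bar u]$ are fixed below. Assumption \ref{ass} holds with $A=\mathrm{diag}(-1,0)$ and $B=(0,1)^\top$, and $\Omega=\R^2$.

The optimal controls can be computed. Ignore the input constraint at first, and start from $(s,\xi)$ with $4\le s\le6$, $|\xi|\le1$, and $T\ge4$. The lateral position has a constant value $X$ while the first coordinate is in $[2,3]$. Afterwards the problem is linear-quadratic. Its optimal cost is a constant plus $\frac12\pi X^2$, where $\pi$ is a nondecreasing function of the remaining horizon $T-s+2$ and $0\le\pi\le\bar\pi<\infty$. With $\Gamma:=\int_3^sa^2$, the optimal $X$ therefore minimizes
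\begin{equation}\label{eq:static}
\frac{(X-\xi)^2}{2\Gamma}+\Psi(X)+\frac\pi2X^2 .
\end{equation}
Let $\xi>0$. Since $\Psi$ is even, all minimizers are nonnegative. With $\frac12(X-1)^2$ in place of $\Psi$, the minimizer would be
\[
X^*=\frac{\xi+\Gamma}{1+\Gamma(1+\pi)}\ge X_0:=\frac{\int_3^4a^2}{3+2\bar\pi}>0 .
\]
For $0\le X\le\rho<X_0$, \eqref{eq:static} exceeds its value at $X^*$ by at least $\frac12(X_0-\rho)^2-\rho$. Fix $\rho$ so small that this is positive. Then $X^*$ is the unique minimizer of \eqref{eq:static}, and the optimal control before the object is $a(s(t))(X^*-\xi)/\Gamma$. By symmetry, for $\xi\ne0$ it equals
\begin{equation}\label{eq:uex}
u(t)=a(s(t))(\alpha\sign\xi-\beta\xi),\qquad\alpha:=\frac1{1+\Gamma(1+\pi)},\quad\beta:=(1+\pi)\alpha .
\end{equation}
After the object, the optimal control is a linear feedback with bounded gain under which $|\xi|$ does not increase. All these controls are thus bounded uniformly in $s$, $\xi$, and $T$. Taking $\bar u$ larger than this bound makes the constraint inactive.

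\subsection{The closed loop}
The plant has $\dot\xi=(a(s)-\delta)u$. Let $y_0=(s_0,\xi_0)$ with $5<s_0<6$ and $\xi_0>0$ small, and let $\tau$ be small. Until $s$ reaches $4$, \eqref{eq:uex} shows that the samples satisfy
\begin{equation}\label{eq:map}
\xi_{k+1}=(1-I_k\beta_k)\xi_k+I_k\alpha_k\sign\xi_k,\qquad I_k:=\int_{k\tau}^{k\tau+\tau}a(a-\delta)\big|_{s_0-t}\,\mathrm dt .
\end{equation}
The samples stay in $[-1,1]$. For each $s_0$, they vanish for only finitely many $\xi_0$, and these are discarded. The sequences $\alpha_k$ and $\beta_k$ lie between positive constants. They have bounded variation, uniformly in $T$ and $\tau$, because $\Gamma$ and $\pi$ are monotone in $k$. The sequence $I_k/\tau$ is also bounded and has uniformly bounded variation.

The line $\xi=0$ attracts while $0<a<\delta$ and repels afterwards. Let $k^*$ be the first index with $I_{k^*}>0$. On $[4,5)$ one has $|\mathrm ds|=\mathrm da/(a\log^2a)$, so
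\[
-\sum_{k<k^*}I_k=\Theta+O(\tau),\qquad\Theta:=\int_0^\delta\frac{\delta-a}{\log^2a}\,\mathrm da\ge\frac{\delta^2}{8\log^2(\delta/2)} .
\]
From $k^*$ until $s=4$ the $I_k$ are positive, and their sum is bounded below because $\delta\le\frac1{10}<a(4)$. By \eqref{eq:map}, the sign $\varsigma(y_0):=\sign\xi_{k^*}$ no longer changes, and there is $c_1>0$ with
\begin{equation}\label{eq:sep}
\varsigma(y_0)\,\xi(s_0-4)\ge c_1 .
\end{equation}

It remains to show that $\varsigma$ oscillates rapidly. For $k\le k^*$, set
\[
\zeta_k:=\sum_{l<k}d_l,\qquad d_l:=\frac{-I_l\alpha_l}{\prod_{i\le l}(1-I_i\beta_i)}\ge0 .
\]
Then $d_l=O(\tau)$ and $\sum_l|d_l-d_{l-1}|=O(\tau)$. Also $\zeta_{k^*}\ge c_2\Theta$ for small $\tau$, with a small $c_2>0$ independent of $\delta$. Let $\mathcal O:=(5,6)\times(0,c_2\Theta)$.

Let $1\le k<k^*$ and $\xi_0>\zeta_{k-1}$. Induction in \eqref{eq:map} shows that $\xi_0,\dots,\xi_{k-1}$ are positive and that
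\[
\xi_k=(\xi_0-\zeta_k)\prod_{i<k}(1-I_i\beta_i).
\]
All later steps in \eqref{eq:map} are odd maps. Hence $\varsigma(s_0,\cdot)$ is odd about $\zeta_k$ on $(\zeta_k-d_{k-1},\zeta_k+d_{k-1})$, so
\[
\Big|\int_{\zeta_{k-1}}^{\zeta_{k+1}}\varsigma(s_0,\xi_0)\,\mathrm d\xi_0\Big|\le|d_k-d_{k-1}| .
\]
Summing over odd $k$ shows that the integral of $\varsigma(s_0,\cdot)$ over any subinterval of $(0,c_2\Theta)$ is $O(\tau)$, uniformly in $s_0$ and $T$. Thus $\varsigma\to0$ weakly-$*$ in $L^\infty(\mathcal O)$ as $\tau\to0$. In other words, in every measurable subset of $\mathcal O$, asymptotically half of the initial states are steered to each side.

Suppose that $y_\MPC$ converged along $(\tau_j,T_j)$ on a subset of $\mathcal O$ of positive measure. By \eqref{eq:sep}, $\varsigma$ would converge pointwise on that subset to a function with values $\pm1$. This contradicts the weak-$*$ convergence to zero. \qed

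\section{Conclusions and discussions}\label{sec:conc}
For the nonlinear input-constrained models considered here, the horizons $T$ and $\tau$ play the same roles as for linear models, except on a set of initial states whose measure is at most quadratic in the input error. On such a set, shortening the control horizon need not make the closed loop predictable.

A few comments and open problems follow.
\begin{itemize}
\item[1.] \textbf{Constants.} The rate and the order of the exceptional set are explicit, but $K$ and $\eps_0$ are not. They depend on $\delta$ and, through Lemma \ref{lem:loc}, on the fine structure of $D^2V_\infty$. A factor $\log^2\delta$ separates the upper and lower bounds on the exceptional set.
\item[2.] \textbf{Adaptive sampling.} The proofs of Theorems \ref{thm:conv} and \ref{thm:unif} use only that consecutive measurements are at most $\tau$ apart. They apply to nonuniform grids with the same set $E$.
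\item[3.] \textbf{Other feedback laws.} Theorem \ref{thm:inc} does not use the Hamilton--Jacobi equation. It also applies when $V_\infty$ in \eqref{eq:ideal} is replaced by another semiconcave function, such as a control Lyapunov function.
\item[4.] \textbf{Limitations.} The optimal control problems are assumed to be solved globally. Terminal costs and semidefinite state costs, which are allowed in \cite{VZ}, are not treated. State constraints can destroy semiconcavity and would require new arguments.
\end{itemize}

\appendix
\section{Long-term behavior of the value functions}\label{app}
This appendix contains the proof of Lemma \ref{lem:V}. By weak compactness of the controls, optimal controls exist whenever $V_T(x)<\infty$, and $V_\infty$ is lower semicontinuous. A trajectory with cost at most $v$ reaches $\bar B_1$ by time $v/c_\ell$. Since $f$ and $g$ grow at most linearly, the sublevel sets of $V_\infty$ are compact. Velocities are bounded on bounded sets, so the lower bound on $\ell$ also implies the following.
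\begin{itemize}
\item[($*$)] For every $r>0$ there is $\theta(r)>0$ such that a trajectory with cost at most $\theta(r)$ on an interval of length at least $1$ stays in $B_r$ on that interval.
\end{itemize}

\noindent\emph{Near the origin.}
For small $(x,p)$ the input constraint is inactive and $H$ is smooth. Since $(A,B)$ is stabilizable and $D^2\ell(0)\succ0$, there is a smooth function $W$ near $0$ with $W(0)=0$, $\nabla W(0)=0$, $D^2W(0)=P_\infty$, and $H(x,\nabla W(x))=0$, see \cite{Lu,vdS}. The feedback $-g^\top\nabla W$ is locally exponentially stabilizing and has cost $W$. So $V_T\le V_\infty\le W$ near $0$. By ($*$), optimal trajectories with $T\ge1$ that start near $0$ stay near $0$, and they tend to $0$ if $T=\infty$. Along them $\frac{\mathrm d}{\mathrm dt}W+\ell+\frac12|u|^2\ge0$. Hence $V_\infty=W$ near $0$.

Let $1\le T<\infty$, and let $(x,p)$ be an optimal solution of \eqref{eq:ham} with $x(0)\in B_{r_\circ}$. Put $e:=p-\nabla W(x)$. Then $\dot e=-H_x-D^2W\,H_p$. Differentiating $H(x,\nabla W)=0$ shows that the right-hand side vanishes for $e=0$. Therefore, while $e$ is small,
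\[
\dot e=-A_\infty^\top e+O\big((|x|+|e|)|e|\big),\qquad e(T)=-\nabla W(x(T)).
\]
For small $r_\circ$, Gr\"onwall's lemma, applied backward from $T$, shows that $e$ stays small and that $|e(0)|\le Ce^{-\mu T}|x(T)|$. Since $H$ is constant along \eqref{eq:ham},
\[
c_\ell|x(T)|^2\le\ell(x(T))=H(x(T),0)=H\big(x(0),\nabla W(x(0))+e(0)\big)\le C|e(0)| .
\]
The two inequalities give $|x(T)|\le Ce^{-\mu T}$ and then $|e(0)|\le Ce^{-2\mu T}$. This proves (ii).

The function $V_T$ is locally Lipschitz. Where it is differentiable, its gradient is $p(0)$, because the cost of a fixed optimal control touches $V_T$ from above. So $V_\infty-V_T$ has Lipschitz constant $Ce^{-2\mu T}$ in $B_{r_\circ}$.

\medskip\noindent\emph{On compact subsets of $\Omega$.}
A control with finite cost steers its initial state, and all nearby states, into $B_{r_\circ}$ in finite time. So $\Omega$ is open, and $V_\infty$ is bounded on any compact $\cK\subset\Omega$. By the lower bound on $\ell$, there is $T_0$ such that all optimal trajectories from $\cK$ with $T\in[T_0+1,\infty]$ visit the neighborhood $\{V_\infty\le\theta(r_\circ/2)\}$ of the origin before time $T_0$. By ($*$), they lie in $B_{r_\circ/2}$ at time $T_0$.

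Let $\Phi(x,u)$ be the state at time $T_0$ for the initial state $x$ and the control $u$. Extend $W$ smoothly from $B_{r_\circ}$ to $\R^n$ and define
\[
J(x,u):=\int_0^{T_0}\big(\ell+\tfrac12|u|^2\big)\,\mathrm dt+W(\Phi(x,u)),\qquad\mathcal E_T:=V_\infty-V_{T-T_0}.
\]
The functions $J(\cdot,u)$ are locally bounded in $C^2$, uniformly in $u$. If $\Phi(x,u)\in B_{r_\circ}$, then
\begin{equation}\label{eq:DPP}
V_\infty(x)\le J(x,u),\qquad V_T(x)\le J(x,u)-\mathcal E_T(\Phi(x,u)),
\end{equation}
with equality for the respective optimal controls. There is $r_1>0$ such that $\Phi(x,u)\in B_{r_\circ}$ whenever $u$ is one of the above optimal controls for a point of $\cK$ within distance $r_1$ of $x$. Locally, $V_\infty$ is thus a minimum of functions that are uniformly bounded in $C^2$, so it is locally semiconcave.

Let $\bar p=\nabla V_\infty(\bar x)$ exist, and let $\bar u$ be optimal for $\bar x$ on the infinite horizon. By \eqref{eq:DPP}, $\bar p=\nabla_xJ(\bar x,\bar u)$, and $\bar u$ is a local minimizer of $J(\bar x,\cdot)$. So on $[0,T_0]$, $\bar u$ is generated by the solution of the Hamiltonian system that starts at $(\bar x,\bar p)$, and this solution ends on the graph of $\nabla W$. In particular $H(\bar x,\bar p)=0$, which completes (i).

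Now let $T\ge T_1:=T_0+1$, and let $u$ be optimal for $x\in\cK$, with initial adjoint state $p$. Both $p$ and $\nabla_xJ(x,u)$ are initial values of the same linear adjoint equation. By (ii), the data at time $T_0$ differ by $O(e^{-2\mu T})$. Hence $|p-\nabla_xJ(x,u)|\le Ce^{-2\mu T}$ and $|p|\le C$. This implies \eqref{eq:almost} if $|x-\bar x|>r_1$. Otherwise, use $\bar u$ as a competitor at $x$ and $u$ as a competitor at $\bar x$ in \eqref{eq:DPP}. Adding the two inequalities gives
\begin{align*}
\big[J(x,u)-J(\bar x,u)\big]-\big[J(x,\bar u)-J(\bar x,\bar u)\big]&\le\mathcal E_T(\Phi(x,u))-\mathcal E_T(\Phi(x,\bar u))\\
&\le Ce^{-2\mu T}|u-\bar u|_{L^\infty(0,T_0)}.
\end{align*}
The left-hand side is at least $\langle p-\bar p,x-\bar x\rangle-Ce^{-2\mu T}|x-\bar x|-C|x-\bar x|^2$. Both controls are generated by bounded solutions of the same locally Lipschitz Hamiltonian system, so $|u-\bar u|_{L^\infty(0,T_0)}\le C(|x-\bar x|+|p-\bar p|)$. This proves (iii). \qed

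\end{document}
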